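\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Rem}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hspace*{\fill}\rule{1.8mm}{2.5mm}\par\medskip}

\begin{document}

\title{\textbf{Doubly Exponential Solutions to the Li--Lui Supermarket Equations: A Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the fixed point equations that Li and Lui proposed for supermarket models with Markovian arrival processes (MAPs) and phase-type (PH) service times. Their main theorem gives a closed-form solution for all parameters. That statement is false, so it cannot be proved at full strength. We show by one substitution that the formula solves the equations if and only if two explicit vector identities hold. We then prove a replacement valid for every irreducible MAP, every PH distribution, every load $\rho<1$ and every choice number $d\geq2$: the equations have exactly one nonnegative solution, and it decays doubly exponentially. These results concern the equations of Li and Lui, which in general do not describe the equilibrium of the underlying queueing system.
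\end{abstract}

\section{Introduction}

In a supermarket model, each customer samples $d$ out of $n$ queues and joins the shortest one sampled. For Poisson arrivals, exponential service times, load $\rho<1$ and $d\geq2$, Vvedenskaya, Dobrushin and Karpelevich \cite{VDK} and Mitzenmacher \cite{Mit} found that the limiting fraction of queues of length at least $k$ is $\rho^{(d^k-1)/(d-1)}$.

For Poisson arrivals and PH service times, Li, Lui and Wang \cite{LLW} proposed vector equations involving entrywise $d$th powers, and asserted a unique closed-form solution. Li and Lui \cite{LL} extended the equations to MAPs. Their main result, \cite[Theorem 1]{LL}, is a different closed form. They concluded that doubly exponential solutions need not be unique, and asked for all of them. Li \cite{Li} placed the equations in a wider class, for which he listed existence and uniqueness as unresolved.

Other work deals with different equations. Li and Lui \cite{LL2} later derived another system for MAP inputs and PH service times. For general service times, Bramson, Lu and Prabhakar \cite{BLP} studied the equilibrium tail under an asymptotic independence ansatz, and Agarwal and Ramanan \cite{AR} studied the invariant states of the hydrodynamic limit. Both obtained doubly exponential decay when the service distribution has a light enough tail. We use none of these results.

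This paper makes three contributions, all for $\rho<1$ and $d\geq2$. The first is to determine exactly when \cite[Theorem 1]{LL} is true. It fails for two examples given in \cite{LL} itself. Where it holds, a substitution replaces the inversion of an infinite block matrix used there. The second is to prove that the equations always have exactly one nonnegative solution. The key step is an a priori bound obtained from a single test function. The third is to bound that solution doubly exponentially from both sides, and to show that changing the constants cannot repair the closed form. We know of no earlier proof of these statements. Apart from elementary facts on finite Markov chains, the only result we quote is Kakutani's fixed point theorem. Borrowed ideas are credited where they are used.

Section 2 recalls the equations, and Section 3 treats the closed form. Section 4 proves existence and uniqueness, and Section 5 proves the decay. Section 6 rules out a repair of the formula, and Section 7 concludes.

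\section{Supermarket Model Description}

In this section, we fix the notation and state the equations of \cite{LL}.

We write $\otimes$ for the Kronecker product, $x^{\odot q}$ for the entrywise $q$th power of a nonnegative vector $x$, and $e$ for a column of ones. The input to the $n$ servers is a MAP $(nC,nD)$ with $m_A$ phases. Here $D\geq0$, $D\neq0$, the matrix $C$ is invertible with nonnegative off-diagonal entries, and $C+D$ is an irreducible generator with stationary probability vector $\gamma$. Service times have a PH representation $(\alpha,T)$ with $m_B$ phases, where $\alpha e=1$ and $T$ is invertible. Put
\[
T^0=-Te,\qquad h=(-T)^{-1}e,\qquad \lambda=\gamma De,\qquad 1/\mu=\alpha h,\qquad \rho=\lambda/\mu .
\]
Thus $h_j>0$ is the mean remaining service time in phase $j$. Throughout, $\rho<1$ and $d\geq2$ is an integer.

Let $\pi=(\pi_0,\pi_1,\ldots)$, where the row vector $\pi_0$ has size $m_A$ and the others have size $m_Am_B$. We call $\pi$ a \emph{fixed point} if $\pi\geq0$ and
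\begin{gather}
\pi_0e=1,\label{norm}\\
\pi_0^{\odot d}C+\pi_1(I\otimes T^0)=0,\label{lev0}\\
\pi_0^{\odot d}(D\otimes\alpha)+\pi_1^{\odot d}(C\otimes I)+\pi_1(I\otimes T)+\pi_2(I\otimes T^0\alpha)=0,\label{lev1}
\end{gather}
and for $k\geq2$,
\begin{equation}
\pi_{k-1}^{\odot d}(D\otimes I)+\pi_k^{\odot d}(C\otimes I)+\pi_k(I\otimes T)+\pi_{k+1}(I\otimes T^0\alpha)=0.\label{levk}
\end{equation}
We do not require $\pi_k$ to be bounded or monotone in $k$.

\begin{Rem}
In \cite{LL} a fixed point is a limit of a trajectory of the differential equations whose right sides are the left sides of (\ref{lev0})--(\ref{levk}), subject to (\ref{norm}). Every limit of a nonnegative trajectory solves (\ref{norm})--(\ref{levk}), and every solution is a constant trajectory. So the two definitions give the same vectors.
\end{Rem}

\section{Doubly Exponential Solution}

In this section, we decide when the closed form of \cite{LL} is a fixed point.

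Let $\theta=1/(\gamma^{\odot1/d}e)$ and $\omega=1/(\alpha^{\odot1/d}e)$. Theorem 1 of \cite{LL} asserts that the fixed point is
\begin{equation}
\widehat\pi_0=\theta\gamma^{\odot\frac1d},\qquad
\widehat\pi_k=\theta^{d^k}(\theta\omega\rho)^{\frac{d^k-1}{d-1}}\,\gamma^{\odot\frac1d}\otimes\alpha^{\odot\frac1d},\quad k\geq1.\label{closed}
\end{equation}
Introduce the probability vectors $a=\theta\gamma^{\odot1/d}$ and $b=\omega\alpha^{\odot1/d}$, and the positive numbers $p_k=\theta^{d^{k+1}}(\theta\omega\rho)^{(d^{k+1}-d)/(d-1)}$ for $k\geq0$. Then $\widehat\pi_0e=1$, $\widehat\pi_0^{\odot d}=p_0\gamma$, and for $k\geq1$,
\[
\widehat\pi_k=\rho p_{k-1}\,a\otimes b,\qquad \widehat\pi_k^{\odot d}=p_k\,\gamma\otimes\alpha .
\]
Since $\gamma C=-\gamma D$, Equation (\ref{lev0}) for $\widehat\pi$ reads $\gamma D=\rho(bT^0)a$. Multiplying by $e$, we see that it is equivalent to
\[
bT^0=\mu\quad\text{and}\quad\gamma D=\lambda a .
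\]
When these hold, the left side of (\ref{lev1}) for $k=1$, or of (\ref{levk}) for $k\geq2$, equals
\[
a\otimes\left[\lambda p_{k-1}\alpha-\lambda p_k\alpha+\rho p_{k-1}bT+\lambda p_k\alpha\right]
=\rho p_{k-1}\,a\otimes(\mu\alpha+bT).
\]
This vanishes exactly when $bT=-\mu\alpha$, which in turn implies $bT^0=\mu$. We have proved the following theorem.

\begin{The}\label{T1}
The vector (\ref{closed}) is a fixed point if and only if
\begin{equation}
\gamma D=\lambda a\qquad\text{and}\qquad bT=-\mu\alpha.\label{cond}
\end{equation}
\end{The}

The first two examples below are taken from \cite{LL}, and both contradict \cite[Theorem 1]{LL} for every $d\geq2$.

\medskip
\textbf{Example one:} Take Poisson arrivals of rate $1$ and Erlang service times with
\[
\alpha=(1,0),\qquad T=\begin{pmatrix}-4&4\\0&-4\end{pmatrix},\qquad T^0=\begin{pmatrix}0\\4\end{pmatrix}.
\]
Then $\rho=1/2$, $\widehat\pi_0=1$ and $\widehat\pi_1=(1/2,0)$. The left side of (\ref{lev0}) is $-1$.

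\medskip
\textbf{Example two:} Take
\[
C=\begin{pmatrix}-10&7\\4&-9\end{pmatrix},\qquad D=\begin{pmatrix}1&2\\3&2\end{pmatrix}.
\]
Then $\gamma=(7,9)/16$, so $a_1<a_2$, whereas $\gamma D=(34,32)/16$. Hence (\ref{cond}) fails for every service distribution.

\medskip
\textbf{Example three:} Choose $0<\lambda<\mu$, a positive probability vector $\alpha$, and an irreducible generator $G$ with stationary vector $\gamma$. Then (\ref{cond}) holds for
\[
D=\operatorname{diag}(\lambda a_i/\gamma_i),\qquad C=G-D,\qquad T=-\operatorname{diag}(\mu\alpha_j/b_j).
\]
So the closed form is valid for some models of every size. The case $m_A=m_B=1$ is the formula of \cite{VDK,Mit}.

\begin{Rem}
Section 3 of \cite{LL} postulates $\pi_k=r(k)\,\gamma^{\odot1/d}\otimes\alpha^{\odot1/d}$ and obtains a vector equation for each scalar $r(k)$. It solves the sum of the coordinates of that equation, but does not check the individual coordinates. Condition (\ref{cond}) is the missing check.
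\end{Rem}

\section{Existence and Uniqueness}

In this section, we show that there is exactly one fixed point, whether or not (\ref{cond}) holds.

Index the entries of $\pi$ by the \emph{idle} states $(0,i)$ and the \emph{busy} states $(k,i,j)$, where $k\geq1$ is the level, $i$ is the arrival phase and $j$ is the service phase. As in Li \cite{Li}, we write (\ref{lev0})--(\ref{levk}) as
\begin{equation}
\pi^{\odot d}Q_a+\pi Q_s=0,\label{compact}
\end{equation}
where
\[
Q_a=\begin{pmatrix}
C&D\otimes\alpha&&\\
&C\otimes I&D\otimes I&\\
&&\ddots&\ddots
\end{pmatrix},\qquad
Q_s=\begin{pmatrix}
0&&&\\
I\otimes T^0&I\otimes T&&\\
&I\otimes T^0\alpha&I\otimes T&\\
&&\ddots&\ddots
\end{pmatrix}.
\]
Both are generators: their off-diagonal entries are nonnegative and their rows sum to zero. For $1\leq N<\infty$, let $Q_a^N$ and $Q_s^N$ be their restrictions to levels $0,\ldots,N$, with the last diagonal block of $Q_a^N$ replaced by $(C+D)\otimes I$. These are again generators. The value $N=\infty$ means no truncation.

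\subsection{An a priori bound}

By irreducibility, the range of $C+D$ consists of all columns annihilated by $\gamma$. So there is a column $g$ with $(C+D)g=\rho e-De/\mu$. Define
\[
w(0,i)=g_i,\qquad w(k,i,j)=g_i+h_j+\frac{k-1}{\mu}.
\]
This is the mean workload plus the usual Poisson equation correction for Markov-modulated input; see \cite[Chapter XI]{Asm} for background. For every $N$,
\begin{equation}
(Q_a^Nw)(z)\leq\rho\ \text{ for all }z,\qquad (Q_s^Nw)(z)=-1\ \text{ for busy }z.\label{drift}
\end{equation}
Indeed, using $\alpha h=1/\mu$, the first quantity is $((C+D)g)_i+(De)_i/\mu=\rho$ below level $N$, and $\rho-(De)_i/\mu$ on level $N$. The second is $(Th)_j=-1$ on level $1$, and $(Th)_j+T^0_j(\alpha h-1/\mu)=-1$ on higher levels.

\begin{Lem}\label{L1}
Let $1\leq N\leq\infty$, and let $x,y$ be nonnegative row vectors with
\[
yQ_a^N+xQ_s^N=0,\qquad x_0e=1 .
\]
Suppose that $y(z)\leq x(z)$ whenever $x(z)\leq1$. Then $x(z)\leq\rho$ for every busy state $z$. If $N=\infty$, then also $\sum_{k\geq1}x_ke\leq\rho/(1-\rho)$.
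\end{Lem}

\begin{proof}
For real $t$, let $\varphi=\max(t-w,0)$, the convex test function familiar from Tanaka's formula. It has finite support, because each set $\{w\leq t\}$ is finite.

If $G$ is a generator, $\varphi\geq\psi$ everywhere and $\varphi(z)=\psi(z)$, then $(G\varphi)(z)\geq(G\psi)(z)$. We may take $\psi=t-w$ when $w(z)\leq t$, and $\psi=0$ when $w(z)\geq t$. Since the idle rows of $Q_s^N$ vanish, (\ref{drift}) gives
\[
(Q_s^N\varphi)(z)\geq\mathbf 1\{z\text{ busy},\ w(z)\leq t\},\qquad
(Q_a^N\varphi)(z)\geq-\rho\,\mathbf 1\{w(z)<t\}.
\]
Now $yQ_a^N\varphi+xQ_s^N\varphi=0$, where all sums are finite. Hence
\begin{equation}
\sum_{z\text{ busy},\ w(z)\leq t}x(z)\ \leq\ \rho\sum_{w(z)<t}y(z).\label{key}
\end{equation}

The sum on the right involves only values of $w$ strictly below $t$, which allows induction over the busy states in increasing order of $w$. Let $z$ be busy, and suppose that $x\leq\rho$ on all busy states with $w<w(z)$. Let $X$ be the sum of $x$ over those states. We have $y\leq x$ on them and on the idle states. So (\ref{key}) with $t=w(z)$ gives $x(z)+X\leq\rho(1+X)$, that is,
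\[
x(z)+(1-\rho)X\leq\rho .
\]
Thus $x(z)\leq\rho$, which completes the induction. Also $X\leq\rho/(1-\rho)$, and for $N=\infty$ we let $w(z)\to\infty$ to obtain the last assertion.
\end{proof}

\subsection{The unique fixed point}

We use Kakutani's theorem \cite{Kak} in the following form. Let $K$ be a nonempty compact convex subset of a Euclidean space. If $\Gamma$ assigns to each $x\in K$ a nonempty convex set $\Gamma(x)\subseteq K$ and has closed graph, then $x\in\Gamma(x)$ for some $x$.

The existence proof freezes the rates and looks for a self-consistent stationary vector, in the spirit of the cavity method \cite{BLP}. The uniqueness proof is the standard comparison argument for compartmental systems; see \cite{JS} for that theory.

\begin{The}\label{T2}
For $\rho<1$ and $d\geq2$, there is exactly one fixed point $\pi$. Its busy entries are at most $\rho$, and $\sum_{k\geq1}\pi_ke\leq\rho/(1-\rho)$.
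\end{The}

\begin{proof}
Lemma \ref{L1} with $x=\pi$ and $y=\pi^{\odot d}$ gives the bounds for any fixed point.

\emph{Existence.} Fix $N<\infty$. Let $K$ be the set of vectors $x\geq0$ on levels $0,\ldots,N$ with $x_0e=1$ and $xe\leq1/(1-\rho)$. For $x\in K$, put
\[
\Delta_x=\operatorname{diag}\left(\min(1,x(z))^{d-1}\right),\qquad G_x=\Delta_xQ_a^N+Q_s^N,
\]
and $\Gamma(x)=\{x'\in K:x'G_x=0\}$. The map $\Gamma$ has convex values and closed graph. The finite generator $G_x$ has a stationary probability vector $u$, and (\ref{drift}) gives
\[
0=uG_xw\leq\rho-(1-u_0e).
\]
So $u_0e\geq1-\rho$, and $u/(u_0e)\in\Gamma(x)$.

Kakutani's theorem now gives $x\in K$ with $xG_x=0$. By Lemma \ref{L1} with $y=x\Delta_x\leq x$, all entries of $x$ lie in $[0,1]$. Hence $y=x^{\odot d}$, and $x$ satisfies (\ref{norm}) and the equations of (\ref{compact}) on all levels below $N$. Let $N\to\infty$ along a subsequence on which every entry converges. Each equation involves finitely many entries, so the limit is a fixed point.

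\emph{Uniqueness.} Let $\pi$ and $\pi'$ be fixed points, and let $F=\{z:\pi(z)>\pi'(z)\}$. Both vectors and their entrywise $d$th powers are summable, and the rates are bounded. We may therefore subtract the two copies of (\ref{compact}) and multiply by the indicator $\mathbf 1_F$:
\[
\sum_z\left[\pi(z)^d-\pi'(z)^d\right](Q_a\mathbf 1_F)(z)
+\sum_z\left[\pi(z)-\pi'(z)\right](Q_s\mathbf 1_F)(z)=0 .
\]
For any generator $G$, the vector $G\mathbf 1_F$ is nonpositive on $F$ and nonnegative off $F$. So every term above is nonpositive, and hence zero. It follows that no transition of $Q_a$ or $Q_s$ leaves $F$.

Every idle state $(0,i)$ can be reached from every state. First use transitions of $Q_a$ to bring the arrival phase to $i$, and then use transitions of $Q_s$ to descend to level $0$. A nonempty $F$ would thus contain all idle states, contrary to $\pi_0e=\pi_0'e$. Hence $\pi\leq\pi'$, and by symmetry $\pi=\pi'$.
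\end{proof}

\section{Doubly Exponential Decay}

In this section, we bound the level sums $s_k=\pi_ke$ of the fixed point.

Let $r$ be the least integer such that, from every phase, the MAP can produce an arrival within $r$ transitions, the arrival included. Irreducibility gives $1\leq r\leq m_A$, and $r=1$ exactly when every entry of $De$ is positive.

\begin{The}\label{T3}
For $\rho<1$ and $d\geq2$, there are constants $c,\kappa\in(0,1)$ and $M<\infty$, depending on the model, such that
\[
c^{\,d^{rk}}\leq\pi_ke\leq M\kappa^{\,d^k},\qquad k\geq0 .
\]
\end{The}

\begin{proof}
Multiplying (\ref{compact}) by the indicator of levels $0,\ldots,k$ gives the usual balance of flows between adjacent levels:
\begin{equation}
\pi_{k+1}(e\otimes T^0)=\pi_k^{\odot d}(De\otimes e),\qquad k\geq1.\label{flow}
\end{equation}
Multiply (\ref{levk}) by $e\otimes h$ and use (\ref{flow}). With $L=\max_i(De)_i\cdot\max_jh_j$, we obtain for $k\geq2$
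\[
s_k=\left(\pi_{k-1}^{\odot d}-\pi_k^{\odot d}\right)(De\otimes h)+\frac1\mu\,\pi_k^{\odot d}(De\otimes e)\leq Ls_{k-1}^d+Ls_k^d .
\]
By Theorem \ref{T2}, $s_k\to0$, so $s_k\leq2Ls_{k-1}^d$ for large $k$. Put $q_k=(2L)^{1/(d-1)}s_k$. For a large enough $k_0$ we have $q_{k_0}\leq1/2$ and $q_k\leq q_{k-1}^d$ for all $k>k_0$. Hence $q_k\leq2^{-d^{k-k_0}}$ for $k\geq k_0$, which gives the upper bound.

For the lower bound, let $z\neq z'$ and $Q_a(z,z')>0$. All entries of $\pi$ are at most $1$, so coordinate $z'$ of (\ref{compact}) gives
\[
Q_a(z,z')\,\pi(z)^d\leq\left(|Q_a(z',z')|+|Q_s(z',z')|\right)\pi(z').
\]
The rates take finitely many values. Thus there is a single $\varepsilon\in(0,1)$ with $\pi(z')\geq\varepsilon\pi(z)^d$ for all such pairs, and so $\varepsilon\pi(z')\geq(\varepsilon\pi(z))^d$. Some idle state has $\pi(z)\geq1/m_A$, and at most $rk$ transitions of $Q_a$ lead from it to level $k$. The lower bound follows with $c=\varepsilon/m_A$.
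\end{proof}

\section{An Important Observation}

In this section, we show that when (\ref{cond}) fails, no other choice of scalar factors or of a common phase vector makes (\ref{closed}) correct.

\begin{Pro}\label{P1}
If the fixed point satisfies $\pi_k=s_kv$ for all $k\geq1$ and a single probability vector $v$, then (\ref{cond}) holds and $\pi=\widehat\pi$.
\end{Pro}

\begin{proof}
We have $v(e\otimes T^0)>0$, since otherwise (\ref{lev0}) would give $\pi_0^{\odot d}C=0$ and hence $\pi_0=0$. All $s_k$ are positive by Theorem \ref{T3}. So (\ref{flow}) gives $s_{k+1}=\beta s_k^d$ for $k\geq1$, with a constant $\beta>0$. Equation (\ref{levk}) becomes $s_{k-1}^dU+s_k^dV=0$, where
\[
U=v^{\odot d}(D\otimes I)+\beta v(I\otimes T),\qquad
V=v^{\odot d}(C\otimes I)+\beta v(I\otimes T^0\alpha).
\]
As $s_k/s_{k-1}\to0$, we get $U=0$ and then $V=0$.

From $V=0$ we obtain $v^{\odot d}=u\otimes\alpha$, where $u=-\beta v(I\otimes T^0)C^{-1}$. Next, $0=(U+V)(I\otimes e)=u(C+D)$, so $u=\sigma\gamma$ for some $\sigma>0$. Therefore $v=a\otimes b$, and
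\[
0=U=\sigma(\gamma D)\otimes\alpha+\beta\,a\otimes(bT).
\]
Multiplying by $I\otimes h$ gives $\sigma\gamma D/\mu=\beta a$. Hence $\beta=\sigma\rho$ and $\gamma D=\lambda a$, and $U=0$ reduces to $bT=-\mu\alpha$. Theorems \ref{T1} and \ref{T2} now give $\pi=\widehat\pi$.
\end{proof}

The second formula in \cite[Section 4.2]{LL}, which comes from \cite{LLW}, also has a common phase vector. So it is a fixed point only if (\ref{cond}) holds and it coincides with (\ref{closed}).

Formula (\ref{closed}) predicts that $\log(1/s_k)$ has order $d^k$. Theorem \ref{T3} confirms this when $r=1$. In general even this order is wrong.

\medskip
\textbf{Example four:} Take exponential service times of rate $\mu$ and Erlang interarrival times with
\[
C=\begin{pmatrix}-\nu&\nu\\0&-\nu\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\\nu&0\end{pmatrix},\qquad 0<\nu<2\mu .
\]
Here $r=2$. Write $\pi_k=(\xi_k,\zeta_k)$ for $k\geq1$. Equation (\ref{flow}) and the second coordinate of the level $k$ equation give
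\[
\mu s_{k+1}=\nu\zeta_k^d,\qquad
\mu\zeta_k=\nu\xi_k^d-\nu\zeta_k^d+\mu\zeta_{k+1}\leq\nu s_k^d .
\]
Hence $s_{k+1}\leq(\nu/\mu)^{d+1}s_k^{d^2}$. Iterating as in the proof of Theorem \ref{T3}, and using its lower bound, we find that $\log(1/s_k)$ has order $d^{2k}$.

\section{Concluding remarks}

For $\rho<1$ and $d\geq2$, the corrected form of \cite[Theorem 1]{LL} is as follows. Equations (\ref{norm})--(\ref{levk}) have exactly one nonnegative solution. It decays doubly exponentially, and it equals (\ref{closed}) if and only if (\ref{cond}) holds. For these equations, this also disproves the non-uniqueness claimed in \cite{LL} and answers the question raised there about further solutions.

We have not studied the convergence of trajectories, and we do not identify the fixed point with a limit of the $n$-server system. Such an identification fails in general. By Little's law, the mean fraction of busy servers in equilibrium is $\rho$, whereas Example three with $m_A\geq2$ has $\pi_1e=\theta^d\rho<\rho$. For the queueing system itself, see \cite{AR,BLP}.

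\end{document}
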